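\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{On Approximate Pure and Strong Equilibria\\ of Weighted Cost Sharing Games of Depth $k$:\\ the Threshold is $(e+o(1))\ln k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study games in which weighted agents share the cost of facilities in proportion to their demand, and pay connection costs individually. The {\em depth} $k$ of such a game is the largest number of facilities in one strategy. Facility Location games have depth $1$, and Hansen and Telelis proved that they possess $e$-approximate strong equilibria. For network design games the known guarantees grow with the weights or with the number of agents. We prove that every game of depth $k$ has an $(e+o(1))\ln k$-approximate strong equilibrium, for any number of agents and any weights. The bound is optimal, including the constant $e$. On directed acyclic networks it cannot be improved for pure Nash equilibria of weighted agents, nor for strong equilibria of unweighted agents. For multi-level Facility Location (directed single-sink networks) the threshold for strong equilibria is $\Theta(\ln k)$. Games with $n\geq3$ weighted agents and any depth have $e\ln n$-approximate strong equilibria, and this constant is optimal when strategies may be arbitrary sets of facilities. Finally, in unweighted games every sequence of coalitional improvements by a factor $(1+\epsilon)ek$ has polynomial length.
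\end{abstract}

\section{Introduction}
\label{section:introduction}

Enterprises that distribute content over a network rarely pay for their infrastructure alone. The demand of one enterprise may pass through a local cache, a regional hub and a data center, each of which it shares with different partners. Under {\em fair} cost allocation~\cite{Anshelevich08}, an agent of weight $w_i$ pays $w_i\beta_v/W(v)$ for a facility $v$ that costs $\beta_v$ and serves total weight $W(v)$. The resulting games may have no stable outcome. Weighted agents need not have a pure Nash equilibrium~\cite{Chen09}. Even unweighted agents need not have a {\em strong} equilibrium, in which no coalition can improve the cost of all its members~\cite{Epstein09}. One therefore asks for the least $\alpha$ such that some outcome resists all deviations that gain more than a factor $\alpha$.

For network design games, with weights scaled to be at least $1$, the known answers are $O(\ln w_{\max})$ for pure equilibria~\cite{Chen09,Giannakopoulos20} and $O(\ln W)$ for strong equilibria~\cite{Albers09}. Here $w_{\max}$ is the largest weight and $W$ the total weight. Hansen and Telelis~\cite{Hansen08} showed that in Facility Location games the constant $e=2.718\dots$ suffices, whatever the weights. They also observed that these are network design games with very short paths: every agent uses just one shareable link.

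This suggests that stability depends on how many facilities an agent shares, a number that we call the {\em depth} of the game. We show that depth alone bounds the factor $\alpha$, and we determine the dependence asymptotically. Applied to each facility of a strategy in turn, the argument of~\cite{Hansen08} loses a factor $e$ per facility, hence $e^k$ at depth $k$. The true threshold is $(e+o(1))\ln k$.

\paragraph{Summary of Results}
Every game of depth $k$ has an $\alpha$-approximate strong equilibrium with $\alpha=e\ln k+O(\ln\ln k)$ (theorem~\ref{theorem:upper}). This holds for arbitrary weights and connection costs, and for all facility costs with economies of scale. In particular a network with node set $V$, directed or not, has an $(e+o(1))\ln|V|$-approximate strong equilibrium for every population of agents. The same proof gives $\alpha=e\ln n$ for $n\geq3$ agents at any depth.

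The constant $e$ is optimal in both bounds (theorem~\ref{theorem:lower}). In terms of depth we prove this on directed acyclic networks, both for pure equilibria of weighted agents and for strong equilibria of unweighted agents. Thus weights alone, or coalitions alone, cause asymptotically as much instability as the two together. In terms of $n$ we prove it for strong equilibria of weighted games whose strategies are general sets of facilities.

A logarithmic factor is needed for strong equilibria even in weighted multi-level Facility Location, where all agents connect to one sink of a directed network (theorem~\ref{theorem:single-sink}). Here we determine the threshold only up to a constant factor. We also show that coalitional improvements by a factor above $ek$ converge quickly (theorem~\ref{theorem:speed}). This contains the factor $e$ of~\cite{Hansen08} as the case $k=1$, and computes $(1+\epsilon)ek$-approximate pure equilibria of unweighted network design games in polynomial time.

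\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
Games & Equilibria & Known upper bound & Threshold\\
\hline
Weighted directed networks & pure & $O(\ln w_{\max})$ & $(e+o(1))\ln k$\\
Weighted directed networks & strong & $O(\ln W)$ & $(e+o(1))\ln k$\\
Unweighted directed networks & strong & $O(\ln n)$ & $(e+o(1))\ln k$\\
Weighted directed, single sink & strong & $O(\ln W)$ & $\Theta(\ln k)$\\
\hline
Weighted, general strategy sets & strong & $O(\ln W)$ & $(e+o(1))\ln n$\\
\hline
\end{tabular}
\caption{The least factor that guarantees existence of approximate equilibria, over all games of depth $k$ (first four rows) or with $n$ agents (last row).}
\end{table}

\section{Related Work}
\label{section:related-work}

Network design with fair cost allocation was introduced by Anshelevich {\em et al.}~\cite{Anshelevich08}. For unweighted agents, Rosenthal's potential~\cite{Rosenthal73} yields pure equilibria and bounds the Price of Stability by the harmonic number $H(n)$. Mamageishvili~\cite{Mamageishvili26} recently obtained much smaller bounds for undirected networks. Chen and Roughgarden~\cite{Chen09} showed that weights can destroy pure equilibria, and used a logarithmic approximate potential to find $O(\ln w_{\max})$-approximate ones. Giannakopoulos and Po\c{c}as~\cite{Giannakopoulos20} sharpened this guarantee, which remains logarithmic in $w_{\max}$. Kollias and Roughgarden~\cite{Kollias15} recover exact equilibria by changing the sharing rule. For increasing cost functions, superconstant non-existence bounds were proved by Christodoulou {\em et al.}~\cite{Christodoulou20}.

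Strong equilibria go back to Aumann~\cite{Aumann59}. Epstein, Feldman and Mansour~\cite{Epstein09} identified network topologies on which they exist under fair sharing. Albers~\cite{Albers09} proved the general $O(\ln n)$ and $O(\ln W)$ guarantees for unweighted and weighted agents, and bounded the social cost of approximate strong equilibria. Albers and Lenzner~\cite{Albers10} gave upper and lower bounds on the approximate stability of socially {\em optimal} networks. Our lower bounds concern all strategy profiles.

We use several ideas from these works. Theorem~\ref{theorem:upper} follows the approximate potential method of~\cite{Chen09,Albers09}. Its new ingredient is a potential that tracks powers of costs and weights. In our lower bounds agents abandon a facility one after another, as in the Price of Stability examples of~\cite{Anshelevich08,Chen09}.

\paragraph{Facility Location Games}
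The closest work is~\cite{Hansen08}. It obtains the factor $e$ by multiplying cost ratios around a cycle of deviations, and comparing the improvement of deviating agents with the damage to the rest. Theorem~\ref{theorem:speed} starts from the same telescoping product and accounts for damage differently. Convergence and approximate equilibria of Facility Location games are studied further in~\cite{Hansen09}. Rodrigues, Xavier and Sch\"afer~\cite{Rodrigues} showed that pure equilibria may fail to exist when an agent controls several terminals.

\section{Definitions and Preliminaries}
\label{section:definitions}

A {\em cost sharing game} has a finite set of facilities and $n$ agents with weights $w_i>0$. We write $W(I)$ for the weight of a set $I$ of agents and $W$ for the total weight. Every agent $i$ has finitely many strategies. A strategy $s_i$ specifies a set of facilities and a connection cost $d_i(s_i)\geq0$ per unit of demand. In a profile $s$, the {\em load} $W_s(v)$ is the weight of the agents that use $v$. Agent $i$ pays $w_iu_i(s)$, where
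\[
u_i(s)=d_i(s_i)+\sum_{v\in s_i}f_v(W_s(v))
\]
is its {\em unit cost}. The functions $f_v:(0,\infty)\to(0,\infty)$ exhibit {\em economies of scale}:
\begin{equation}
f_v(x)\mbox{ is non-increasing,}\qquad xf_v(x)\mbox{ is non-decreasing.}
\label{equation:scale}
\end{equation}
The game is {\em fair} if $f_v(x)=\beta_v/x$ for all $v$, and then $\beta_v$ is the cost of $v$. Our upper bounds hold under~(\ref{equation:scale}), while our lower bounds use fair games without connection costs. We assume that unit costs are positive, since an agent with a free strategy can be left on it and ignored.

A game has {\em depth} $k\geq1$ if no strategy contains more than $k$ facilities. A {\em network design game} is a fair game in which the strategies of an agent are all simple paths from its source to its sink. The facilities are the links of positive installation cost, and the connection cost of a path is the sum of constant link delays. The Facility Location game is a single-sink network design game of depth $1$. We refer to directed single-sink games of larger depth as {\em multi-level Facility Location games}. No triangle inequality is assumed.

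\begin{definition}
Let $\alpha\geq1$. An {\em $\alpha$-improvement} of a profile $s$ by a non-empty coalition $I$ is a profile $s'$ that agrees with $s$ outside $I$ and satisfies $u_i(s)>\alpha u_i(s')$ for all $i\in I$. A profile is an {\em $\alpha$-approximate strong equilibrium} if it has no $\alpha$-improvement. It is an {\em $\alpha$-approximate pure equilibrium} if it has none with $|I|=1$.
\end{definition}

From now on, what an agent ``pays'' always means its unit cost.

\section{Approximate Strong Equilibria}
\label{section:upper}

Fix two exponents $0<p\leq1\leq r$ with $p<r$. Let $z_i=w_i^r$, and let $Z_s(v)$ be the sum of $z_i$ over the users of $v$. Define
\[
F_v(Z)=\int_0^Zf_v(y^{1/r})^p\,dy,\qquad
\Phi(s)=\sum_iz_id_i(s_i)^p+\sum_vF_v(Z_s(v)).
\]
The integral converges, because~(\ref{equation:scale}) makes the integrand $O(y^{-p/r})$ near $0$. The next lemma bounds the contribution of any set of users to $F_v$. It involves the quantity
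\[
\Gamma=\frac{n^{p(1-1/r)}}{1-p/r}\geq1.
\]

\begin{lemma}
\label{lemma:marginal}
Let $v$ be used in $s$, and write $X=W_s(v)$ and $Z=Z_s(v)$. For $0<z\leq Z$,
\[
zf_v(X)^p\leq F_v(Z)-F_v(Z-z)\leq\Gamma zf_v(X)^p.
\]
\end{lemma}

\begin{proof}
Comparing the $\ell_1$ and $\ell_r$ norms of the users' weights gives $Z^{1/r}\leq X\leq n^{1-1/r}Z^{1/r}$. For $0<y\leq Z$ we thus have $y^{1/r}\leq X$, and by~(\ref{equation:scale})
\[
f_v(X)\leq f_v(y^{1/r})\leq f_v(X)\,Xy^{-1/r}.
\]
The left inequality proves the lower bound. Since $y^{-p/r}$ is decreasing, its average over $[Z-z,Z]$ is at most its average over $[0,Z]$, which is $Z^{-p/r}/(1-p/r)$. The right inequality therefore gives
\[
F_v(Z)-F_v(Z-z)\leq zf_v(X)^p\,\frac{(X/Z^{1/r})^p}{1-p/r}\leq\Gamma zf_v(X)^p.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lemma:potential}
In a game of depth $k$, if $\alpha^p\geq(k+1)^{1-p}\,\Gamma$ then every $\alpha$-improvement strictly decreases $\Phi$.
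\end{lemma}

\begin{proof}
Let $I$ improve $s$ to $s'$. Let $\Phi_0$ be the value of $\Phi$ with the agents of $I$ deleted, which is the same for $s$ and $s'$. Put $U_i(s)=d_i(s_i)^p+\sum_{v\in s_i}f_v(W_s(v))^p$. This sum has at most $k+1$ terms, and $x^p$ is subadditive and concave. Hence in every profile
\[
u_i^p\leq U_i\leq(k+1)^{1-p}u_i^p.
\]
Apply lemma~\ref{lemma:marginal} to each facility used by $I$, with $z$ the sum of $z_i$ over its users in $I$. Using the lower bound in $s$ and the upper bound in $s'$,
\begin{align*}
\Phi(s)-\Phi_0&\geq\sum_{i\in I}z_iU_i(s)\geq\sum_{i\in I}z_iu_i(s)^p>\alpha^p\sum_{i\in I}z_iu_i(s')^p,\\
\Phi(s')-\Phi_0&\leq\Gamma\sum_{i\in I}z_iU_i(s')\leq(k+1)^{1-p}\,\Gamma\sum_{i\in I}z_iu_i(s')^p.
\end{align*}
Thus $\Phi(s')<\Phi(s)$.
\end{proof}

\begin{theorem}
\label{theorem:upper}
A cost sharing game with arbitrary weights has an $\alpha$-approximate strong equilibrium, and all its sequences of $\alpha$-improvements are finite, in each of the following cases:
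\begin{enumerate}
\item[(a)] the game has depth $k$ and $\alpha\geq e(1+L)^{1+1/L}$, where $L=\ln(k+1)$;
\item[(b)] the game has $n\geq3$ agents and $\alpha\geq e\ln n$.
\end{enumerate}
The bound in (a) equals $e\ln k+O(\ln\ln k)$ as $k\to\infty$.
\end{theorem}

\begin{proof}
There are finitely many profiles, so it suffices to satisfy lemma~\ref{lemma:potential}. For (a) take $r=1$ and $p=L/(1+L)$. Then $\Gamma=1+L$ and
\[
\bigl((k+1)^{1-p}\,\Gamma\bigr)^{1/p}=(k+1)^{1/L}(1+L)^{1+1/L}=e(1+L)^{1+1/L}.
\]
The estimate follows from $(1+L)^{1/L}=1+O(\ln L/L)$. For (b) take $p=1$ and $1-1/r=1/\ln n$, so that $\Gamma=e\ln n$.
\end{proof}

\begin{corollary}
Every weighted network design game on a directed or undirected network with node set $V$ has an $(e+o(1))\ln|V|$-approximate strong equilibrium.
\end{corollary}

\subsection{Speed of Convergence}
\label{subsection:speed}

The potential $\Phi$ does not give a polynomial bound on the number of improvements. We obtain one at the larger factor $ek$, by measuring the damage to an agent over the whole interval between two of its moves. Let $R=\max_{i,s,s'}u_i(s)/u_i(s')$.

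\begin{theorem}
\label{theorem:speed}
Let $s^0,\dots,s^N$ be a sequence of $\alpha$-improvements by coalitions $I_1,\dots,I_N$, in a cost sharing game of depth $k$. If $\alpha>ek$ then
\[
\sum_{t=1}^NW(I_t)\leq\frac{W\ln R}{\ln(\alpha/(ek))}.
\]
\end{theorem}

\begin{proof}
Denote the left side by $M$, and the load of $v$ in $s^t$ by $W_t(v)$. A {\em stay} is a triple $(i,a,b)$ such that $I_a$ and $I_{b+1}$ are consecutive among the coalitions containing $i$. Its weight is $w_i$. Agent $i$ keeps one strategy in $s^a,\dots,s^b$, and all stays together weigh at most $M$. Telescoping the logarithm of the cost of each agent gives
\begin{equation}
M\ln\alpha\leq W\ln R+\sum_{(i,a,b)}w_i\ln\frac{u_i(s^b)}{u_i(s^a)}.
\label{equation:telescope}
\end{equation}
By~(\ref{equation:scale}), the ratio $u_i(s^b)/u_i(s^a)$ is at most the largest of $1$ and the ratios $W_a(v)/W_b(v)$, $v\in s_i^a$. Writing $\ln^+x=\max\{0,\ln x\}$, we get
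\begin{equation}
\ln\frac{u_i(s^b)}{u_i(s^a)}\leq\ln k+\sum_{v\in s_i^a}\ln^+\frac{W_a(v)}{kW_b(v)}.
\label{equation:stay}
\end{equation}

Fix $v$ and $x>0$. Let $\mu_v(x)$ be the weight of the stays that use $v$ and satisfy $W_a(v)>kx$ and $W_b(v)\leq x$. Let $D_v(y)$ count the steps $t$ with $W_{t-1}(v)>y\geq W_t(v)$. Charge each of these stays to the first $t\in(a,b]$ with $W_t(v)\leq x$. The stays charged to $t$ belong to distinct users of $v$ in $s^t$, so they weigh at most $x$. The load exceeds $x$ throughout $[a,t)$, so every earlier charged index precedes $a$. Thus each charged index has its own step, in $(a,t]$, that is counted by $D_v(kx)$. It follows that $\mu_v(x)\leq xD_v(kx)$, and
\[
\sum_{(i,a,b):\,v\in s_i^a}w_i\ln^+\frac{W_a(v)}{kW_b(v)}
=\int_0^\infty\frac{\mu_v(x)}{x}\,dx
\leq\int_0^\infty D_v(kx)\,dx
=\frac1k\sum_t\max\{0,W_{t-1}(v)-W_t(v)\}.
\]
A deviating agent leaves at most $k$ facilities, so the right side sums over $v$ to at most $M$. By~(\ref{equation:telescope}) and~(\ref{equation:stay}), $M\ln\alpha\leq W\ln R+M\ln k+M$.
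\end{proof}

\begin{corollary}
Every cost sharing game of depth $k$ has an $ek$-approximate strong equilibrium. In unweighted network design games of depth $k$ with rational data, a $(1+\epsilon)ek$-approximate pure equilibrium can be computed in time polynomial in the input size and $1/\epsilon$.
\end{corollary}

\begin{proof}
Since the game is finite, there is an $\alpha>ek$ such that all its $ek$-improvements are $\alpha$-improvements. By theorem~\ref{theorem:speed} they cannot continue forever. For unweighted agents the theorem allows at most $n\ln R/\ln(1+\epsilon)$ improvements by a factor $(1+\epsilon)ek$. Here $\ln R$ is polynomial in the input size, and a best response is a shortest path.
\end{proof}

\section{A Matching Lower Bound}
\label{section:lower}

\begin{theorem}
\label{theorem:lower}
Let $0<\epsilon<e$, let $K$ be a sufficiently large integer, and let $\alpha_K=(e-\epsilon)\ln K$. There exist the following fair games, with no connection costs and at most two strategies per agent:
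\begin{enumerate}
\item[(a)] a weighted network design game of depth $K$ on a directed acyclic network, with no $\alpha_K$-approximate pure equilibrium;
\item[(b)] an unweighted network design game of depth $K$ on a directed acyclic network, with no $\alpha_K$-approximate strong equilibrium;
\item[(c)] a weighted cost sharing game of depth $K$ with at most $K$ agents, with no $\alpha_K$-approximate strong equilibrium.
\end{enumerate}
\end{theorem}

All three games come from one construction, whose plan is as follows. Agents choose between two {\em sides}. A root agent forces a first generation of agents onto its own side, these force a second generation, and so on. When $\alpha$ is slightly below $e\ln k$, the last generation can far outweigh the root while paying as much per unit of demand. We use this surplus of weight to push the root to the opposite side.

\subsection{The Construction}

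Fix a rational $\delta\in(0,1/4]$ with $3e\delta<\epsilon$. Let $k$ be large in terms of $\delta$, and set
\[
\alpha=\lfloor(1-3\delta)e\ln k\rfloor,\quad A=(1+\delta)\alpha,\quad B=3\alpha,\quad
\lambda=1-\delta,\quad T=\Bigl\lceil\frac{10\ln\ln k}{\ln(1+\delta)}\Bigr\rceil.
\]
Let $m$ be the least integer with $\lambda^{-m}\geq(\delta k)^T$. Since $\delta\leq\ln(1/\lambda)\leq\delta/(1-\delta)$,
\begin{equation}
\frac{(1-\delta)T\ln(\delta k)}{\delta}\leq m\leq1+\frac{T\ln k}{\delta}=O(\ln k\ln\ln k).
\label{equation:m}
\end{equation}

\paragraph{Generations}
We build generations $t=0,\dots,T$ of agents. Each of these agents has a {\em rank} in $\{0,\dots,m\}$. Each generation is partitioned into {\em groups} of agents of equal rank; we choose the partition later. A group $G$ of generation $t$ and rank $\ell$ has {\em price}
\[
\pi(G)=\lambda^{-\ell}(\delta k)^{-t}.
\]
If $t<T$, then on each side $b\in\{0,1\}$ the group {\em owns} $k$ facilities $v(G,b,h)$, $h=1,\dots,k$, each of cost $\pi(G)W(G)/k$. If $t=T$, it owns one facility $v(G,b,1)$ of cost $\pi(G)W(G)$ on each side. Thus, when all of $G$ uses the facilities that it owns on one side, its members pay at most $\pi(G)$ for them.

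Generation $0$ consists of the {\em root} $Y$, of weight $1$, rank $0$ and price $1$. Let $G$ be a group of generation $t<T$ and rank $\ell$. For $h=1,\dots,k$ and $j=0,\dots,m-\ell$, generation $t+1$ contains a {\em follower} $(G,h,j)$ with
\[
\mbox{rank }\ell+j\qquad\mbox{and weight }\ \frac{\delta^2\lambda^j}{A}\,W(G).
\]
The one exception is that for $t+1=T$ we create only the followers with $j=m-\ell$, so that generation $T$ has rank $m$. The follower $(G,h,j)$ has one strategy for each side $b$. It consists of the {\em entry} facility $v(G,b,h)$ and all facilities that the follower's own group owns on side $b$.

\paragraph{Feedback}
We add three facilities $g_1,g_2,g_3$, of costs $B,B^2,B^3$, which are used as follows.
\begin{itemize}
\item On side $0$, the root $Y$ uses the facilities that it owns there and $g_1$. On side $1$, it uses the facilities that it owns there and $g_2$.
\item Every group $G$ of generation $T$ has a {\em collector}, a new agent of weight $W(G)/B$. Its strategies are $\{v(G,0,1)\}$ on side $0$ and $\{v(G,1,1),g_3\}$ on side $1$.
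\item An agent $X$ of weight $B^4$ chooses between $\{g_2\}$ and $\{g_3\}$.
\item One more agent of weight $B^4$ has $\{g_3\}$ as its only strategy. Hence nobody ever pays more than $1/B$ for $g_3$.
\end{itemize}
The game has depth $k+1$.

\begin{lemma}
\label{lemma:gain}
For large $k$, and for any choice of the groups, generation $T$ has price at least $1$ and total weight $M\geq B^7$.
\end{lemma}

\begin{proof}
The price is $\lambda^{-m}(\delta k)^{-T}\geq1$. The followers of $G$ with a given $j$ weigh $k\delta^2\lambda^jW(G)/A$ in total. This is linear in $W(G)$, so the grouping does not affect $M$. Summing over all sequences $j_1,\dots,j_T\geq0$ with sum $m$,
\[
M=\Bigl(\frac{k\delta^2}{A}\Bigr)^T\lambda^m\binom{m+T-1}{T-1}.
\]
Minimality of $m$ gives $\lambda^m>\lambda(\delta k)^{-T}$. Also $(T-1)!\leq e^{1-T}T^T$, so the binomial coefficient is at least $m^{T-1}/(T-1)!\geq(em/T)^T/(em)$. With~(\ref{equation:m}) we obtain
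\[
M\geq\frac{\lambda}{em}\Bigl(\frac{e\delta m}{AT}\Bigr)^T
\geq\frac{\lambda}{em}\left(\frac{(1-\delta)\ln(\delta k)}{(1+\delta)(1-3\delta)\ln k}\right)^T.
\]
Because $(1+\delta)^2(1-3\delta)<1-\delta$, the last base is at least $1+\delta$ for large $k$. Hence $M\geq\lambda(\ln k)^{10}/(em)=\Omega((\ln k)^9/\ln\ln k)$, whereas $B^7=O((\ln k)^7)$.
\end{proof}

\subsection{Non-existence of Equilibria}

To include unweighted games, we allow each agent to be split into finitely many {\em pieces}. The pieces divide the agent's weight, inherit its strategies, and play independently. Call a profile {\em stable} if it has no $\alpha$-improvement by a coalition whose pieces all come from one group, from one collector, or from $X$.

\begin{lemma}
\label{lemma:follow}
If all of $Y$ is on side $b$ in a stable profile, then so are all followers and all collectors.
\end{lemma}

\begin{proof}
Order the groups by generation, and within a generation by rank. Suppose that $G'$ is the first group with a piece on side $1-b$, and let $I$ be the set of all such pieces of $G'$. Take a piece in $I$, and let it belong to the follower $(G,h,j)$. Then $\pi(G')=\pi(G)\lambda^{-j}/(\delta k)$.

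The facility $v(G,1-b,h)$ is available only to $G$ and to the followers $(G,h,j')$. The group $G$ precedes $G'$, and so do the groups of the followers with $j'<j$. All of these are on side $b$. The load of the facility is therefore less than
\[
\sum_{j'=j}^\infty\frac{\delta^2\lambda^{j'}}{A}W(G)=\frac{\delta\lambda^j}{A}W(G).
\]
Its cost is $\pi(G)W(G)/k$, so our piece pays more than $A\pi(G')$.

Now move $I$ to side $b$. Our piece shares its new entry facility with all of $G$, and pays at most $\pi(G)/k\leq\delta\pi(G')$ for it. All of $G'$ is now on side $b$, so the piece pays at most $\pi(G')$ for its other facilities. As $A=(1+\delta)\alpha$, this is an $\alpha$-improvement by $I$, a contradiction.

Finally consider the collector of a group $G$. We now know that all of $G$ is on side $b$. A piece of the collector on side $1-b$ pays at least $B\pi(G)$. On side $b$ it would pay at most $\pi(G)+1/B\leq2\pi(G)$, by lemma~\ref{lemma:gain}. Since $B/2>\alpha$, there is no such piece.
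\end{proof}

\begin{proposition}
\label{proposition:unstable}
For large $k$ there is no stable profile, for any choice of groups and pieces.
\end{proposition}

\begin{proof}
Suppose that there is one, and let $x$ be the weight of the pieces of $X$ that use $g_2$. We examine three cases. Every deviation below gains a factor of at least $B/2>\alpha$.

\begin{enumerate}
\item $0<x<B^2$. The load of $g_2$ is at most $x+1<2B^2$, so a piece of $X$ pays more than $1/2$ there. At $g_3$ it would pay at most $1/B$, a contradiction.

\item $x\geq B^2$. Pieces of $Y$ on side $0$ pay at least $B$ for $g_1$. By moving together to side $1$ they would pay at most $2$. So all of $Y$ is on side $1$. By lemmas~\ref{lemma:gain} and~\ref{lemma:follow}, collectors of total weight at least $B^6$ use $g_3$. A piece of $X$ at $g_2$ pays at least $B^2/(B^4+1)\geq1/(2B^2)$. At $g_3$ it would pay at most $1/B^3$, a contradiction.

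\item $x=0$. Pieces of $Y$ on side $1$ pay at least $B^2$ for $g_2$. By moving together to side $0$ they would pay at most $1+B\leq2B$. So all of $Y$ is on side $0$, and by lemma~\ref{lemma:follow} no collector uses $g_3$. Every piece of $X$ then pays $B^3/(2B^4)=1/(2B)$. By moving together to $g_2$ they would pay $1/B^2$, a contradiction.\qedhere
\end{enumerate}
\end{proof}

To obtain a network we must check that joining the facilities by links creates no additional strategies.

\begin{lemma}
\label{lemma:network}
If every group is a single agent, the game is a network design game on a directed acyclic network.
\end{lemma}

\begin{proof}
List every strategy in the following order, omitting parts that it does not have: the facility owned by another agent, the agent's own facilities by increasing $h$, and one of $g_1,g_2,g_3$. Represent the facilities by disjoint arcs of the same costs. Give each agent a private source and a private sink. For every strategy, add free arcs from the source to the tail of the first facility, from the head of each facility to the tail of the next, and from the head of the last facility to the sink. Parallel free arcs are identified.

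Consider the graph on the facilities that records which directly follows which. In it $g_1,g_2,g_3$ have no successors, and every facility except $g_3$ has at most one predecessor. After deleting $g_3$, the graph consists of two disjoint out-trees, one for each side, with roots $v(Y,0,1)$ and $v(Y,1,1)$. In particular the network is acyclic.

For $Y$ or a follower, the source is joined to exactly one facility of each tree, and so is the sink. The sink cannot be reached from $g_3$. Paths in a tree are unique, so the agent has exactly its two intended paths. For the collector of $G$, the facility $v(G,0,1)$ has no successor, and $v(G,1,1)$ has the single successor $g_3$. The remaining two agents start at facilities without successors. Hence these agents have no additional paths either.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
In each case below $\ln k=(1-o(1))\ln K$. Since $3e\delta<\epsilon$, we have $\alpha\geq\alpha_K$ for large $K$.

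For (a) take $k=K-1$, make every group a single agent, and split no agent. An $\alpha$-approximate pure equilibrium is then stable. Apply proposition~\ref{proposition:unstable} and lemma~\ref{lemma:network}.

For (b) use the same network. All weights are rational, and multiplying them by a common denominator changes no ratio of unit costs. Now split every agent into pieces of weight $1$. An $\alpha$-approximate strong equilibrium of this unweighted game would be stable.

For (c) take $k=\lfloor K/(\ln K)^3\rfloor$, split no agent, and put all agents of equal generation and rank into one group. A generation has at most $m+1$ groups, each with at most $k(m+1)$ followers, and there is one collector. By~(\ref{equation:m}) the number of agents is at most
\[
Tk(m+1)^2+4=O\bigl(k(\ln k)^2(\ln\ln k)^3\bigr),
\]
which is below $K$ for large $K$. Again an $\alpha$-approximate strong equilibrium would be stable.
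\end{proof}

\section{Multi-level Facility Location}
\label{section:single-sink}

In the previous construction agents share a facility and then part ways, towards different sinks. We now show that a logarithmic factor is needed even when there is one sink, and paths that meet never separate.

\begin{theorem}
\label{theorem:single-sink}
For every sufficiently large perfect square $k$ there is a weighted multi-level Facility Location game of depth $k+1$, with $O(k^2)$ agents and nodes, that has no $\frac{\ln k}{64}$-approximate strong equilibrium.
\end{theorem}

The building block is a chain of facilities that is cheap when full, but expensive for the outermost remaining user once the users beyond it have left. Let $\tau=\sqrt k$ and $a_0=0$. For $y=1,\dots,k$ put
\[
N_y=\tau+k-y+1,\qquad a_y=(N_1/N_y)^{1/4},\qquad\beta_y=N_y(a_y-a_{y-1}).
\]
Then $1=a_1<\dots<a_k=k^{1/8}$.

\begin{lemma}
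\label{lemma:chain}
For $j=1,\dots,k$,
\[
\sum_{y=1}^j\frac{\beta_y}{N_y}=a_j\qquad\mbox{and}\qquad\sum_{y=1}^j\frac{\beta_y}{j-y+1}\geq\frac{a_j\ln k}{32}.
\]
\end{lemma}

\begin{proof}
The first sum telescopes. For $y\geq2$ we have $a_{y-1}=a_y(1-1/N_{y-1})^{1/4}\leq a_y(1-1/(4N_{y-1}))$, whence $\beta_y\geq a_y/8$. This also holds for $\beta_1=N_1\geq k$. If $j-\tau<y\leq j$, then $N_y\leq2N_j$ and so $a_y\geq a_j/2$. For $j\geq\tau$, the last $\tau$ terms of the second sum thus contribute at least $a_jH(\tau)/16\geq a_j\ln k/32$. For $j<\tau$ we have $a_j\leq2a_1=2$, and the first term alone is at least $\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:single-sink}]
The facilities are the arcs of a tree directed towards the sink. Each side $b\in\{0,1\}$ has a {\em hub} of cost $k^{1.85}$, which ends at the sink. A {\em bypass} of cost $k^{1.8}$ and $k$ chains $C(b,1),\dots,C(b,k)$ lead into this hub. The chain $C(b,i)$ is a path of facilities at positions $k,k-1,\dots,1$, with position $1$ next to the hub. Its facility at position $y$ costs $a_i\beta_y$.

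Every agent has a private source, with free arcs to the facilities at which it may enter the tree. The entry determines its path.
\begin{itemize}
\item For $1\leq i,j\leq k$, {\em client} $(i,j)$ has weight $1$. It enters $C(0,i)$ at position $j$, or $C(1,j)$ at position $i$.
\item Every chain has a {\em leader} of weight $\tau$. It enters its chain at position $k$, or the bypass of its side.
\item A {\em switch} of weight $k^{1.9}$ enters either bypass.
\item Each hub has an agent of weight $k^{1.9}$ that can only enter there. Hence nobody pays more than $k^{-0.05}$ for a hub.
\end{itemize}
Call a chain {\em full} if its leader and all its $k$ clients use it. The load at position $y$ is at most $N_y$, with equality in a full chain.

Let $\alpha=(\ln k)/64$ and suppose that $s$ is an $\alpha$-approximate strong equilibrium. By symmetry let the switch be on side $0$. By lemma~\ref{lemma:chain}, a leader of side $0$ pays at least $1$ in its chain. On the bypass it pays at most $k^{-0.1}+k^{-0.05}$. So for large $k$ all leaders of side $0$ use the bypass.

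We claim that all chains of side $1$ are full. Otherwise let $j$ be the largest index for which $C(1,j)$ is not full, and let its missing agents enter it together. A missing client $(i,j)$ currently uses $C(0,i)$. The leader of that chain is absent, and so are the clients $(i,j')$ with $j'>j$. The load at position $y\leq j$ is therefore at most $j-y+1$. By lemma~\ref{lemma:chain} the client pays at least $2\alpha a_ia_j$ before the move, and at most $a_ia_j+k^{-0.05}<2a_ia_j$ after it. If the leader of $C(1,j)$ is missing, it uses a bypass of load at most $k\tau=k^{1.5}$ and pays at least $k^{0.3}$. After the move it pays at most $a_ja_k+1\leq k^{0.25}+1$. The move is thus an $\alpha$-improvement, which proves the claim.

All $k^2$ clients are therefore on side $1$. The hub of side $0$ has load at most $3k^{1.9}$, so the switch pays at least $k^{-0.05}/3$. On side $1$ it would pay at most $k^{-0.1}+k^{-0.15}$. For large $k$ this is an $\alpha$-improvement, a contradiction.
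\end{proof}

Together with theorem~\ref{theorem:upper} this gives:

\begin{corollary}
For weighted multi-level Facility Location games, the least factor that guarantees an approximate strong equilibrium is $\Theta(\ln k)$ at depth $k$, $\Theta(\ln n)$ for $n$ agents, and $\Theta(\ln|V|)$ for node set $V$.
\end{corollary}

\section{Open Problems}
\label{section:open-problems}

We have not determined the leading constant for multi-level Facility Location, and theorem~\ref{theorem:single-sink} says nothing about pure equilibria of these games. For small depth, such as $k=2$, the exact threshold is also open. Our network lower bounds depend on the directions of the links, and it would be interesting to know whether the threshold for undirected networks of depth $k$ is $o(\ln k)$. Finally, we prove existence at factor $O(\ln k)$ but fast convergence only above $ek$. What is the least factor, as a function of depth, at which an approximate equilibrium can be found in polynomial time?

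\end{document}
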